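# On the {0, 1/2}-closure for graphs with stability number two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separating {0, 1/2}-cuts is known to be strongly NP-hard for set-packing problems given by clique matrices. We prove that it stays so when the underlying graph has stability number two and is covered by three cliques. The same holds for general Gomory–Chvátal cuts. For such graphs on $n$ vertices the integer hull has $O(n^2)$ vertices, yet both closures can have extension complexity $2^{n^{\Omega(1)}}$.

*Keywords:* Integer programming; Gomory–Chvátal cuts; {0, 1/2}-cuts; Stable sets; Computational complexity

## 1. Introduction

Let $G$ be a graph on $n$ vertices. Its *clique matrix* $A$ has one row for each maximal clique, namely the incidence vector of that clique. The integer points of
$$P=\{x\in\mathbb R^n: Ax\le \mathbf 1,\ -x\le 0\}$$
are the incidence vectors of the stable sets of $G$, and every row of the system defines a facet of their convex hull $P_I$ [16]. If $a$ and $\beta$ are integral and $a^{\mathsf T}x<\beta+1$ throughout $P$, then $a^{\mathsf T}x\le\beta$ is a Gomory–Chvátal cut. It is a {0, 1/2}-cut [3] if it arises by adding rows of the system with multipliers 0 or 1/2 and rounding down the right-hand side. Adding all cuts of the respective kind to $P$ gives the closures $P'$ and $P_{1/2}$, so
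$$P_I\subseteq P'\subseteq P_{1/2}\subseteq P .$$

Letchford, Pokutta and Schulz [15] proved that testing membership in $P_{1/2}$ is strongly coNP-complete, even for graphs with $O(n)$ maximal cliques. They also observed that the stable set problem is polynomially solvable on their graphs. Those graphs nevertheless have exponentially many stable sets, because the reduction stores the input on a large set of pairwise non-adjacent vertices. Can the closure be hard when there are hardly any stable sets at all? The extreme case is the following problem.

> Given the clique matrix of a graph with no three pairwise non-adjacent vertices, and a rational point $\hat x\in P$, is $\hat x\in P_{1/2}$?

Here $P_I$ has at most $1+n+\binom n2$ vertices. Membership in $P_I$ is therefore decided by a small linear program, and membership in $P$ by inspection.

We show that the problem is strongly coNP-complete, even if the graph is covered by three cliques and has at most $n$ maximal cliques. In our instances, $\hat x$ either violates a {0, 1/2}-cut or satisfies all Gomory–Chvátal cuts, so the result holds for $P'$ too. Neither the stability number nor the number of covering cliques can be lowered: a graph covered by two cliques is perfect, and then $P=P_I$ [4].

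Section 2 treats graphs covered by three cliques, and Section 3 lowers the stability number to two. Section 4 gives two geometric consequences that need no complexity assumption.

### 1.1. Related work

For general systems, hardness of membership is due to Caprara and Fischetti [3] for the {0, 1/2}-closure and to Eisenbrand [8] for the Gomory–Chvátal closure. The latter problem was left open in [15] for polytopes in the unit cube. Cornuéjols, Lee and Li [6] proved that deciding emptiness of the closure is weakly NP-hard in that setting. From this, Eisenbrand, Fiorini, Rohwedder and Wei [9] deduced that optimizing over the closure is NP-hard for packing polytopes with general non-negative coefficients. Our result gives strong hardness for a 0/1 packing system all of whose rows are facets of the integer hull.

Brugger and Schulz [2] constructed systems with a hard {0, 1/2}-closure whose integer hull is a simplex. These are not set-packing systems, and their hardness comes from the chosen coefficients. A clique matrix leaves no such choice. Brandl and Schulz [1] study primal separation and approximation for the {0, 1/2}-closure.

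Graphs with stability number two are claw-free. Separation over $P_I$ is polynomial for all claw-free graphs (see [10]), although the Chvátal rank of $P$ is unbounded already for stability number two [5].

We borrow three ideas. The violated cuts in Section 2 are derived from three special cliques and several pairs of cliques, as in [15]. Lemma 2.1 is an elementary relative of the track layouts of subdivisions in [7]. The decomposition in Lemma 3.1 is the one used by Zhu [18] for the fractional version of Hedetniemi's conjecture.

## 2. A reduction from VERTEX COVER

It is convenient to work with the complement $F$ of $G$. We write
$$P(F)=\{x\ge 0: x(I)\le 1\text{ for every maximal independent set }I\text{ of }F\},$$
where $x(I)=\sum_{p\in I}x_p$, and we denote the two closures by $P'(F)$ and $P_{1/2}(F)$. The graph $G$ has stability number at most two exactly when $F$ is triangle-free. It is covered by three cliques exactly when $F$ is 3-colorable. We use three simple facts.

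**(a)** Call an integral pair $(a,\beta)$ with $a\ge0$ a *cut for $F$* if $a^{\mathsf T}x<\beta+1$ on $P(F)$. Since $P(F)$ is down-monotone, these pairs suffice to define $P'(F)$. The incidence vector of a clique $S$ of $F$ lies in $P(F)$, and so does half the incidence vector of a 5-cycle $Z$ of $F$. Hence every cut satisfies
$$a(S)\le\beta,\qquad a(Z)\le 2\beta+1. \tag{1}$$

**(b)** A point $x\in P(F)$ lies outside $P_{1/2}(F)$ if and only if, for some $\beta$, there is a list of $2\beta+1$ independent sets such that
$$\sum_p\lfloor\phi_p/2\rfloor\,x_p>\beta, \tag{2}$$
where $\phi_p$ counts the sets in the list that contain $p$. For distinct maximal sets, this is the usual form of a violated {0, 1/2}-cut [15]. Arbitrary lists may be allowed, because (2) survives both enlarging a set and deleting two equal sets.

**(c)** A *chain* is a set of vertices $p_1\prec\dots\prec p_r$ whose open neighborhoods satisfy $N(p_1)\supseteq\dots\supseteq N(p_r)$. A chain is independent. A maximal independent set that contains $p_i$ also contains $p_{i+1},\dots,p_r$. Thus, if $V(F)$ is partitioned into $k$ chains, then $F$ has at most $(|V(F)|+1)^k$ maximal independent sets. For fixed $k$ they can be listed in polynomial time.

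Our starting point is the NP-complete problem VERTEX COVER [13, Problem GT1].

> Given a graph $H_0$ and a positive integer $K$, do some $K$ or fewer vertices meet every edge of $H_0$?

We encode all of its weighted versions at once. For a graph $H$, let
$$B(H)=\{y\in[0,1]^{V(H)}: y(C)\ge1\text{ for every vertex cover }C\text{ of }H\}.$$
We say that $(F,\psi)$ *represents* $H$ if $\psi$ is an injective affine map from $[0,1]^{V(H)}$ into $P(F)$ such that
$$y\in B(H)\ \Rightarrow\ \psi(y)\in P'(F),\qquad\quad y\notin B(H)\ \Rightarrow\ \psi(y)\notin P_{1/2}(F).$$

The first step puts the graph into a convenient order. Write $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$. A graph on $[N]$ with at least one edge is *sorted* if its vertices are partitioned into five intervals $V_1,\dots,V_5$ and its edges into seven matchings, as follows. Each matching runs between two distinct intervals, and any two of its edges $pq$ and $p'q'$, where $p<q$ and $p'<q'$, satisfy $p<p'\Leftrightarrow q<q'$. This orders the edges of each matching linearly.

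**Lemma 2.1.** *From a graph $H_0$ one can construct, in polynomial time, a sorted graph $H$ and an injective affine map $y\mapsto y'$ from $[0,1]^{V(H_0)}$ into $[0,1]^{V(H)}$ such that $y\in B(H_0)$ if and only if $y'\in B(H)$.*

**Proof.** Let $V(H_0)=[s]$. The five vertex classes of $H$ consist of the *main* vertices $r_{ij}$ and $c_{ij}$ for $i,j\in[s]$, and the *links* $r'_{ij}$ for $j<s$, $c'_{ij}$ for $i<s$, and $d_i$. Order each class lexicographically, and number the classes one after another. Six of the matchings are formed by the edges
$$r_{ij}r'_{ij},\quad r_{i,j+1}r'_{ij},\quad c_{ij}c'_{ij},\quad c_{i+1,j}c'_{ij},\quad r_{ii}d_i,\quad c_{ii}d_i,$$
respectively. The seventh consists of the edges $r_{ij}c_{ij}$ with $ij\in E(H_0)$ and $i<j$. Then $H$ is sorted.

The first six matchings form disjoint trees $T_1,\dots,T_s$. The tree $T_i$ contains the main vertices $r_{ij}$ and $c_{ji}$ for $j\in[s]$, and $\ell=2s-1$ links. Root it at $r_{ii}$. Give the root weight $y_i$ and every other vertex weight 1.

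From a cover $C$ of $H_0$ we obtain a cover of $H$ of weight $\ell s+y(C)$: take the main vertices of $T_i$ if $i\in C$, and its links otherwise.

Conversely, let $C'$ be a cover of $H$. Pairing each link with its child gives a perfect matching of $T_i-r_{ii}$, so $C'$ contains at least $\ell$ non-root vertices of $T_i$. If it contains exactly $\ell$ and omits the root, then induction on the depth shows that it contains no main vertex of $T_i$. Hence $C'$ has weight at least $\ell+y_i$ on every tree $T_i$ in which it contains a main vertex. The indices of these trees form a cover of $H_0$.

The minimum weights of covers in the two graphs therefore differ by exactly $\ell s$. Dividing all weights by $\ell s+1$ defines $y'$. □

**Theorem 2.2.** *From a graph $H_0$ one can construct, in polynomial time, a pair $(\Gamma,\psi)$ that represents $H_0$, together with a 3-coloring of $\Gamma$ and a partition of $V(\Gamma)$ into at most 94 monochromatic chains.*

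**Proof.** By Lemma 2.1, it suffices to represent a sorted graph $H$ on $V=[N]$.

*The graph.* For an edge $e=pq$ of $H$ with $p<q$ and $q\in V_d$, put
$$L_e=[p-1]\cup(V_d\cap[q-1]),\qquad R_e=V\setminus(L_e\cup e).$$
Then $L_e\cup e=[p]\cup(V_d\cap[q])$. Since $H$ is sorted,
$$L_e\cup e\subseteq L_f\quad\text{whenever $e<f$ in the same matching.} \tag{3}$$
Let $\mathcal X$ consist of the sets $[j]$ and $V_d\cap[j]$ for $0\le j\le N$ and $1\le d\le5$, the sets $L_e$ and $L_e\cup e$, and the complements of all these sets in $V$. By (3), $\mathcal X$ can be partitioned into at most $2(1+5+7)=26$ nested families.

The graph $\Gamma$ has vertices $u_X,v_X,w_X$ for each $X\in\mathcal X$, vertices $g_e,h_e$ for each $e\in E(H)$, and two further vertices $g^*,h^*$. Its edges are:

1. $u_Xv_Y$, $u_Xw_Y$ and $v_Xw_Y$ whenever $X\cap Y=\emptyset$;
2. $g_ew_X$ whenever $X\subseteq R_e$, and $h_ew_X$ whenever $X\subseteq L_e$;
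3. $g_eh_f$ whenever $e\le f$ in the same matching;
4. $g^*h_e$, $h^*g_e$, $g^*w_X$ and $h^*w_X$ for all $e$ and $X$.

The $u$- and $g$-vertices (including $g^*$) form one color class, the $v$- and $h$-vertices (including $h^*$) a second, and the $w$-vertices a third. Each nested family yields three chains and each matching yields two. Counting $\{g^*\}$ and $\{h^*\}$, there are at most $78+14+2=94$ chains.

*The map.* Let $\mathcal S$ be the following family of cliques of $\Gamma$: the edges $\{g_e,h_e\}$, and the triangles $\{u_X,v_Y,w_Z\}$ for which $X,Y,Z\in\mathcal X$ partition $V$, with empty parts allowed. Define linear forms in $(a,\beta)$ by
$$\Delta=\sum_{S\in\mathcal S}(\beta-a(S)),\qquad \eta=a(g^*)+a(h^*)+a(w_V)-\beta,$$
$$\nu_j=a(w_{[j]})-a(w_{[j-1]})\qquad(j\in V).$$
With $T=1+(N+2)|\mathcal S|$, define $\psi(y)$ by the identity
$$T\,\bigl(a^{\mathsf T}\psi(y)-\beta\bigr)=\eta-\sum_{j\in V}y_j\nu_j-(N+2)\Delta . \tag{4}$$
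The coefficients of $\beta$ on the two sides agree, so this is well defined. The map $\psi$ is affine, and it is injective because the forms $\nu_j$ are linearly independent. Every $w_{[j]}$ lies in a member of $\mathcal S$, namely $\{u_{V\setminus[j]},v_\emptyset,w_{[j]}\}$. Hence $\psi(y)\ge0$ for all $y\in[0,1]^V$.

*Claim.* If $\psi(y)$ violates a cut $(a,\beta)$ for $\Gamma$, then $H$ has a vertex cover $C$ with $y(C)<1$ and $|C|\le\beta-1$.

By (1), each term of $\Delta$ is a non-negative integer. For any edge $e$ of $H$, the 5-cycle $g^*,h_e,g_e,h^*,w_V$ gives
$$\eta\le 1+\beta-a(g_e)-a(h_e)\le 1+\Delta .$$
Apply (1) to the triangle $\{u_{V\setminus[j]},v_\emptyset,w_{[j-1]}\}$ and compare it with the member of $\mathcal S$ named above. This gives $\nu_j\ge-\Delta$. The right-hand side of (4) is thus at most $1-\Delta$. As it is positive, we conclude that
$$\Delta=0,\qquad \nu\ge0,\qquad \eta=1,\qquad \sum_jy_j\nu_j<1. \tag{5}$$

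Put $\mu(X)=a(w_X)-a(w_\emptyset)$. By (5), $a(S)=\beta$ for all $S\in\mathcal S$. Comparing the partitions $(V\setminus X,X,\emptyset)$ and $(V\setminus X,\emptyset,X)$ shows that $a(v_X)-a(v_\emptyset)=\mu(X)$. Now let $X,Y\in\mathcal X$ be disjoint with $X\cup Y\in\mathcal X$, and let $Z=V\setminus(X\cup Y)$. Comparing $(Z,X,Y)$ and $(Z,\emptyset,X\cup Y)$ gives
$$\mu(X\cup Y)=\mu(X)+\mu(Y).$$
It follows that $\mu(X)=\sum_{j\in X}\nu_j$ for all $X\in\mathcal X$. Indeed, this holds for the sets $[j]$ by definition. Additivity extends it to the sets $V_d\cap[j]$, which are differences of two such sets, then to $L_e$ and $L_e\cup e$, and finally to complements.

For an edge $e=pq$ we therefore have
$$a(w_{L_e})+a(w_{R_e})=a(w_V)+a(w_\emptyset)-\nu_p-\nu_q .$$
Add the inequalities (1) for the triangles $\{g_e,h^*,w_{R_e}\}$ and $\{h_e,g^*,w_{L_e}\}$, and use $a(g_e)+a(h_e)=\beta$. The result is
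$$\nu_p+\nu_q\ \ge\ \eta+a(w_\emptyset)\ \ge\ 1 .$$
Since $\nu$ is integral and non-negative, $C=\{j:\nu_j\ge1\}$ is a vertex cover, and $y(C)<1$ by (5). Finally, adding (1) for the edges $g^*w_V$ and $h^*w_V$ gives $\eta+a(w_V)\le\beta$. Thus $|C|\le\mu(V)\le a(w_V)\le\beta-1$, which proves the claim.

Each inequality $x(I)\le1$ of $P(\Gamma)$ is itself a cut with $\beta=1$. As $H$ has no empty cover, the claim shows that $\psi(y)\in P(\Gamma)$ for every $y\in[0,1]^V$. It also shows that $\psi(y)\in P'(\Gamma)$ when $y\in B(H)$.

*From a cover to a {0, 1/2}-cut.* Suppose that $C$ is a vertex cover with $y(C)<1$. Assign each edge of $H$ to one of its ends in $C$. For $j\in C$, let
$$I_j^+=\{u_X,v_X,w_X: j\in X\}\cup\{g_e: j\in L_e\cup e\}\cup\{h_e: j\in R_e\}.$$
Obtain $I_j^-$ from $I_j^+$ by replacing $g_e$ with $h_e$ for each edge $e$ assigned to $j$. Neither set spans an edge of type 1 or 4. Each contains exactly one of $g_e,h_e$; it contains $g_e$ only if $j\notin R_e$, and $h_e$ only if $j\notin L_e$. This excludes edges of type 2 and, by (3), edges of type 3. So both sets are independent. We add three more independent sets:
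$$I^+=\{u_X:X\in\mathcal X\}\cup\{g_e:e\in E(H)\}\cup\{g^*\},$$
$$I^-=\{u_X:X\in\mathcal X\}\cup\{h_e:e\in E(H)\}\cup\{h^*\},\qquad I^0=\{g^*,h^*\}.$$

The list has $2\beta+1$ members, where $\beta=|C|+1$, and it covers every vertex an even number of times. For $g_e$ and $h_e$ this holds because exactly two of the pairs cover the vertex once: the pair $I^\pm$, and the pair $I_j^\pm$ for the end $j$ to which $e$ is assigned. For all other vertices it is immediate.

Let $a=\phi/2$. The set $I^0$ misses every $S\in\mathcal S$, and each other member of the list meets every $S\in\mathcal S$ exactly once. Hence $\Delta=0$. Moreover, $a(w_X)=|C\cap X|$ and $a(g^*)=a(h^*)=1$, so $\nu$ is the incidence vector of $C$ and $\eta=1$. The right-hand side of (4) equals $1-y(C)>0$. By (b), $\psi(y)\notin P_{1/2}(\Gamma)$. □

## 3. Reduction to stability number two

The proof above relies on the triangles of $\Gamma$, which we must now remove. We replace each vertex by 13 copies, in such a way that the triangles disappear but still constrain the average coefficient of the copies. An average need not be an integer, so we also add a device that forces all copies to receive the same coefficient in a violated cut.

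Let $\Omega$ be the graph on $\mathbb Z_{13}$ in which two vertices are adjacent when they differ by $\pm1$ or $\pm5$. It is triangle-free and has no independent set of size five. Also, a triangle-free graph with independence number at most 3, 2, 1 or 0 has at most 8, 5, 2 or 0 vertices, respectively. Both facts are in [14]. If $B$ is independent in $\Omega$, deleting its closed neighborhood $N[B]$ leaves a graph with independence number at most $4-|B|$. Consequently,
$$|N[B]|\ge3|B|\quad\text{for every independent set $B$ of }\Omega. \tag{6}$$
In the product $\Gamma\times\Omega$, the vertices $(p,\omega)$ and $(q,\omega')$ are adjacent when $pq\in E(\Gamma)$ and $\omega\omega'\in E(\Omega)$.

**Lemma 3.1.** *If $\Gamma$ is 3-colorable, $x\in P(\Gamma)$, and $J$ is independent in $\Gamma\times\Omega$, then $\sum_{(p,\omega)\in J}x_p\le13$.*

**Proof.** Let $J_\omega=\{p:(p,\omega)\in J\}$. Let $I_\omega$ be the set of vertices of $J_\omega$ with no neighbor in $J_\omega$, and put $D_\omega=V(\Gamma)\setminus N[I_\omega]$. The union of $I_\omega$ with any color class of $D_\omega$ is independent, so
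$$x(I_\omega)+\tfrac13x(D_\omega)\le1. \tag{7}$$

For $p\in V(\Gamma)$, let $B_p=\{\omega:p\in J_\omega\setminus I_\omega\}$. Take $\omega\in B_p$. Then $p\in D_\omega$, and $J_\omega$ contains both $p$ and a neighbor of $p$. If $\omega'$ is adjacent to $\omega$, then $J_{\omega'}$ can contain neither $p$ nor a neighbor of $p$. Hence $\omega'\notin B_p$ and $p\in D_{\omega'}$. Thus $B_p$ is independent, and $p\in D_\omega$ for all $\omega\in N[B_p]$. By (6),
$$\sum_\omega x(J_\omega\setminus I_\omega)=\sum_px_p|B_p|\le\tfrac13\sum_\omega x(D_\omega).$$
Summing (7) over $\omega$ completes the proof. □

**Theorem 3.2.** *From a graph $H_0$ one can construct, in polynomial time, a pair $(F,\psi)$ that represents $H_0$, together with the list of all maximal independent sets of $F$. The graph $F$ is triangle-free and 3-colorable, and has at most $|V(F)|$ maximal independent sets.*

**Proof.** Take $\Gamma$, its coloring and its chains from Theorem 2.2. Obtain $F$ from $\Gamma\times\Omega$ by adding a vertex $\bar p$ for each $p\in V(\Gamma)$. Join $\bar p$ to $(q,\omega)$ for all $\omega$ and all $q\preceq p$ in the chain of $p$.

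The product is triangle-free because $\Omega$ is, and it inherits the 3-coloring of $\Gamma$. The new vertices are pairwise non-adjacent, and each has a monochromatic neighborhood. So $F$ is triangle-free and 3-colorable. Each chain $Z$ of $\Gamma$ gives the 13 chains $Z\times\{\omega\}$ and, in reverse order, the chain $\{\bar p:p\in Z\}$. Thus $V(F)$ is partitioned into at most $14\cdot94$ chains. By (c), the maximal independent sets of $F$ can be listed in polynomial time.

For a vector $a$ indexed by $V(F)$ and a number $\beta$, put
$$\tilde a_p=\frac1{13}\sum_\omega a(p,\omega),\qquad \Delta'=\sum_{p,\omega}\bigl(\beta-a(p,\omega)-a(\bar p)\bigr).$$
With $T'=1+13|V(\Gamma)|$, define an injective affine map $\theta$ by
$$\theta(x)_{(p,\omega)}=\frac{1+x_p/13}{T'},\qquad \theta(x)_{\bar p}=\frac{13}{T'} .$$
Then
$$T'\bigl(a^{\mathsf T}\theta(x)-\beta\bigr)=\tilde a^{\mathsf T}x-\beta-\Delta'. \tag{8}$$
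Fix $x\in P(\Gamma)$. We verify three statements.

*(i) $\theta(x)\in P(F)$.* Clearly $\theta(x)\ge0$. Let $a$ be the incidence vector of an independent set of $F$, and let $\beta=1$. Then $\Delta'\ge0$, and $\tilde a^{\mathsf T}x\le1$ by Lemma 3.1. So (8) is non-positive.

*(ii) If $x\in P'(\Gamma)$, then $\theta(x)\in P'(F)$.* Let $(a,\beta)$ be a cut for $F$. For any $z\in P(\Gamma)$, the vector with entries $z_p/13$ on the vertices $(p,\omega)$ and 0 on the vertices $\bar p$ lies in $P(F)$, by Lemma 3.1. Therefore
$$\tilde a^{\mathsf T}z<\beta+1\quad\text{for all }z\in P(\Gamma). \tag{9}$$
By (1), each term of $\Delta'$ is a non-negative integer. If $\Delta'\ge1$, then (8) is negative by (9). If $\Delta'=0$, then $a(p,\omega)=\beta-a(\bar p)$ for all $\omega$, so $\tilde a$ is integral. In this case (9) says that $(\tilde a,\beta)$ is a cut for $\Gamma$, and (8) is non-positive because $x\in P'(\Gamma)$.

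*(iii) If $x\notin P_{1/2}(\Gamma)$, then $\theta(x)\notin P_{1/2}(F)$.* Take maximal independent sets $I_1,\dots,I_{2\beta+1}$ of $\Gamma$ that satisfy (2), and put
$$J_k=(I_k\times\mathbb Z_{13})\cup\{\bar p:p\notin I_k\}.$$
By (c), $p\notin I_k$ implies $q\notin I_k$ for all $q\preceq p$. So $J_k$ is independent in $F$. These sets cover $(p,\omega)$ exactly $\phi_p$ times and $\bar p$ exactly $2\beta+1-\phi_p$ times. Halving these numbers and rounding down gives a vector $a$ with $\Delta'=0$ and $\tilde a_p=\lfloor\phi_p/2\rfloor$. Hence (8) is positive, and (b) applies.

Composing $\theta$ with the map of Theorem 2.2 gives a representation of $H_0$. Finally, add to $F$ as many isolated vertices as it has maximal independent sets, and extend the map by zeros. The number of maximal independent sets does not change, and the image still lies in the clique relaxation. Every cut for the enlarged graph restricts to a cut for $F$, and every list in (b) remains available. So the enlarged pair still represents $H_0$. □

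**Corollary 3.3.** *Consider graphs on $n$ vertices that have stability number two, are covered by three cliques, and have at most $n$ maximal cliques. Given the clique matrix of such a graph and a rational point $\hat x\in P$, it is strongly NP-hard to distinguish $\hat x\notin P_{1/2}$ from $\hat x\in P'$. In particular, the membership problems for $P_{1/2}$ and for $P'$ are strongly coNP-complete on this class.*

**Proof.** Both membership problems belong to coNP [3,8]. Given an instance $(H_0,K)$ of VERTEX COVER, let $G$ be the complement of the graph $F$ from Theorem 3.2. Put $y=\frac1{K+1}\mathbf 1$ and $\hat x=\psi(y)$. Then $y\notin B(H_0)$ exactly when $H_0$ has a cover of size at most $K$. The entries of $\hat x$ lie in $[0,1]$ and have the common denominator $13\,T'T(\ell s+1)(K+1)$. This is polynomially bounded, since we may assume $K\le s$. □

## 4. Two geometric consequences

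The extension complexity $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. For the graphs of Corollary 3.3, $\operatorname{xc}(P)=O(n)$ and $\operatorname{xc}(P_I)=O(n^2)$.

**Corollary 4.1.** *There is an $\varepsilon>0$ such that, for infinitely many $n$, some graph on $n$ vertices in the class of Corollary 3.3 has $\operatorname{xc}(Q)\ge2^{n^\varepsilon}$ for every polytope $Q$ with $P'\subseteq Q\subseteq P_{1/2}$.*

**Proof.** By [11], there are graphs $H_0$ on $s$ vertices whose stable set polytope has extension complexity $2^{\Omega(\sqrt s)}$. The same holds for the vertex cover polytope $W$, which is its image under $z\mapsto\mathbf 1-z$. Apply Theorem 3.2 to $H_0$. Then $B(H_0)=\{y\in[0,1]^s:\psi(y)\in Q\}$. So the polyhedron
$$B^\uparrow=B(H_0)+\mathbb R^s_+=\{y\ge0:y(C)\ge1\text{ for all covers }C\}$$
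has extension complexity at most $\operatorname{xc}(Q)+3s$.

Apart from the bounds $0\le z\le\mathbf 1$, every facet of $W$ has the form $y^{\mathsf T}z\ge1$ with $y\in B^\uparrow$. Its slack at a cover $C$ is $y(C)-1$. This is also the slack of the point $y$ in the inequality of $B^\uparrow$ indexed by $C$. By Yannakakis's factorization theorem [17], the matrix of these slacks has non-negative rank at most $\operatorname{xc}(B^\uparrow)+1$. Adding the bounds and applying the same theorem to $W$ gives $\operatorname{xc}(W)\le\operatorname{xc}(Q)+5s+1$. Since $s\le n\le s^{O(1)}$, the result follows. □

Next, the Gomory–Chvátal closure of any rational polytope in the unit cube appears as a slice of one of our closures. A related use of the Cook–Levin theorem, for convex hulls of 0/1 points, can be found in [12].

**Corollary 4.2.** *Given an integral system defining a polytope $R\subseteq[0,1]^d$, one can construct in polynomial time a graph in the class of Corollary 3.3 and an injective affine map $\rho$ such that*
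$$R'=\{x\in[0,1]^d:\rho(x)\in P_{1/2}\}.$$

**Proof.** Multipliers in $[0,1]$ suffice to derive the cuts defining $R'$. Hence $R'$ is described by the inequalities $c^{\mathsf T}x\le\delta$, where $(c,\delta)$ ranges over the integral pairs of a suitable polynomial bit length with $c^{\mathsf T}x<\delta+1$ on $R$. Linear programming recognizes these pairs in polynomial time. By the Cook–Levin theorem, we can build a 3-CNF formula whose satisfying assignments, restricted to certain variables $\xi_1,\dots,\xi_m$, are exactly their two's complement encodings. In this encoding, a fixed positive multiple of $\delta-c^{\mathsf T}x$ equals $\sum_i\xi_it_i(x)$ for affine functions $t_i$. Choose the multiple so that $\sum_i|t_i(x)|\le1$ on $[0,1]^d$.

Let $H_0$ be the graph from the standard reduction to VERTEX COVER [13, Section 3.1.3], with an edge for each variable and a triangle for each clause. Let $k\ge2$ be the number of variables plus twice the number of clauses. Every cover has at least $k$ vertices. The sets of literal vertices in the covers of size $k$ are exactly the sets of true literals of the satisfying assignments.

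Let $y(x)$ equal $(1+t_i(x))/k$ on the vertex of the positive literal $\xi_i$, and $1/k$ elsewhere. This map is injective, because the $t_i$ include non-zero multiples of all coordinates of $x$. A cover with more than $k$ vertices has weight at least 1. A cover with exactly $k$ vertices has weight $1+\frac1k\sum_i\xi_it_i(x)$. Thus $y(x)\in B(H_0)$ if and only if $x\in R'$. Take $\rho(x)=\psi(y(x))$, with $\psi$ from Theorem 3.2. □

## 5. Concluding remarks

Corollary 3.3 applies to every family of Gomory–Chvátal cuts that contains the {0, 1/2}-cuts, such as the mod-$k$ cuts for any even $k$. By the equivalence of optimization and separation, linear optimization over $P_{1/2}$ or $P'$ is also NP-hard on our graphs, under Turing reductions. The integer program itself is solved by examining all sets of at most two vertices.

Our reduction is polynomial, but its degree is very large, since it lists the maximal independent sets of a graph made of up to 1316 chains. We have made no attempt to reduce this number.

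Among claw-free graphs, line graphs lie at the opposite extreme: Edmonds's description of the matching polytope gives $P_{1/2}=P_I$ for them. We do not know whether {0, 1/2}-cuts can be separated in polynomial time for clique matrices of quasi-line graphs. Our proof also does not settle the complexity of the second Gomory–Chvátal closure or of the split closure for stability number two. It uses both the integrality of the cut coefficients and the 5-cycle bound in (1), and we have established the latter only for the first closure.
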